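# Hardness of Designing Piecewise Static Policies for Two-stage Robust Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of finding a good piecewise static policy with a given number $p$ of pieces. The setting is two-stage robust linear optimization with non-negative profits and a convex uncertainty set of non-negative recourse matrices. We first bound the largest factor $G(p)$ by which $p$ pieces can improve on a static solution: $G(2)=3/2$ and $G(p)=(\frac12+o(1))\ln^2p$. Our main result is that $G(p)$ is the exact approximation threshold for every fixed $p\ge2$. Unless P = NP, no polynomial time algorithm has a better guarantee than the static solution, even if it may use any larger constant number of pieces. For polynomially many pieces in the dimension $N$, the static solution is an $O(\ln^2N)$-approximation, and we prove NP-hardness that matches this bound up to a power of $\ln\ln N$. The proofs hide a good policy inside a probabilistically checkable proof.

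**Keywords** Robust optimization · Finite adaptability · Hardness of approximation

## 1 Introduction

Decisions often have to be made before the data of an optimization problem are fully known. Robust optimization describes the unknown data by a set and evaluates each decision in its worst case (see Ben-Tal et al. [3]). In the adjustable version, introduced by Ben-Tal et al. [4], some decisions can wait until the data are revealed.

We work with the two-stage packing problem

$$
z_{\mathsf{AR}}=\max_{x\ge0}\Big\{c^Tx+\min_{B\in\mathcal U}\ \max_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big\}. \tag{1.1}
$$

Here $A$ is a real matrix and $c,d,h$ are non-negative. The set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is compact, convex and down-monotone (if $B\in\mathcal U$ and $0\le B'\le B$, then $B'\in\mathcal U$). A typical application is the allocation of resources with capacities $h$ to activities whose requirements $B$ are uncertain.

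Awasthi et al. [2] prove that (1.1) is $\Omega(\log n)$-hard to approximate. The simplest tractable alternative fixes $y$ in advance:

$$
z_1=\max\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U,\ \ x,y\ge0\}. \tag{1.2}
$$

Bertsimas et al. [6] characterize the loss of this *static* solution, which is a factor $m$ in the worst case.

A *piecewise static* policy, also called a finitely adaptable policy, prepares $p$ second-stage *plans* and selects one after observing $B$. The best value with $p$ pieces is

$$
z_p=\sup\Big\{c^Tx+\min_{k\in[p]}d^Ty_k\ \Big|\ \forall B\in\mathcal U\ \exists k\in[p]:\ Ax+By_k\le h,\ \ x,y_1,\dots,y_p\ge0\Big\}. \tag{1.3}
$$

The pieces are the convex sets $\{B\in\mathcal U\mid Ax+By_k\le h\}$. El Housni and Goyal [9] give an uncertainty set on which polynomially many pieces cannot achieve a performance bound of $m^{1-\epsilon}$ relative to $z_{\mathsf{AR}}$. They point out that pieces do help on other instances, and they leave open the design of good policies with a prescribed number of pieces.

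Bertsimas and Caramanis [5], who introduced finite adaptability, show that finding an exactly optimal policy with two pieces is NP-hard for general two-stage problems. Hanasusanto et al. [11] and Poss et al. [16] give further hardness results for exact evaluation and optimization. Kedad-Sidhoum et al. [12] identify tractable cases with at most three pieces, and Kurtz [14] gives approximation guarantees under objective uncertainty. Computational methods are developed by Subramanyam et al. [20] and Rezaei et al. [19]. For (1.3) with general $\mathcal U$, the best published guarantee that we know of is the one inherited from [6], and we know of no inapproximability result.

### 1.1 Our contributions

We determine how well (1.3) can be approximated. Let $G(p)$ be the supremum of $z_p/z_1$ over all instances with $0<z_1<\infty$. We show that

$$
G(2)=\tfrac32,\qquad G(p)=\big(\tfrac12+o(1)\big)\ln^2p .
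$$

Thus polynomially many pieces gain at most a polylogarithmic factor on *every* instance, and not only on the instance of [9]. In particular, the static solution is a $G(p)$-approximation for (1.3).

Our main contribution is that this guarantee is optimal. For all constants $q\ge p\ge2$ and small $\epsilon>0$, it is NP-hard to distinguish

$$
z_p\ge(G(p)-\epsilon)\,z_1\qquad\text{from}\qquad z_q\le(1+\epsilon)\,z_1
$$

(Theorem 2). For example, it is NP-hard to tell whether two pieces improve on the static solution by 49% or a million pieces improve on it by at most 1%. The uncertainty set in this result is generated by the diagonal set of [9], multiplied by one fixed non-negative matrix.

We then allow polynomially many pieces. Let $N=\max(m,n)$ and fix $\kappa\in\mathbb N$ and $\epsilon\in(0,1)$. It is NP-hard to tell whether $N^\epsilon$ pieces gain a factor $\ln^2N/(\ln\ln N)^{O(1)}$ or $N^\kappa$ pieces gain at most a factor $1+\epsilon$ (Theorem 3). By the bound on $G$, this gap is optimal up to the power of $\ln\ln N$.

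Several ingredients come from earlier work. The covering problem in Definition 2 appears in Awasthi et al. [2], who use its relation to set cover to obtain a polylogarithmic adaptivity gap for column-wise sets. We show that it governs $z_p/z_1$ for all convex sets, and we estimate it by adapting the greedy analysis [7] and the standard random instances for set cover. Turning an extremal example into a hardness gadget is an idea familiar from Feige [10] and Raghavendra [17]. The tuple construction in Lemma 6 is a simple form of fortification (Moshkovitz [15]). The "two versus any constant" form of Theorem 2 resembles a result of Khot and Saket [13] in learning theory.

**Outline.** Section 2 introduces our instances and the hardness results that we cite. Section 3 determines the gain of $p$ pieces. Sections 4 and 5 prove the lower bounds for constant and polynomial numbers of pieces.

## 2 Preliminaries: Diagonal-type Instances and Clause Systems

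We write $e$ for the all-ones vector, $\Delta=\{\xi\ge0\mid e^T\xi\le1\}$ and $H_j=1+\frac12+\dots+\frac1j$. The symbol $\log$ denotes the logarithm to base two.

**Definition 1 (Diagonal-type instance).** Given non-negative rational matrices $F,C$ and a rational vector $d\ge0$, let $A=0$, $c=0$, $h=e$ and

$$
\mathcal U=\left\{B\ \middle|\ 0\le B\le\begin{pmatrix}\mathsf{diag}(\xi)F\\ C\end{pmatrix}\text{ for some }\xi\in\Delta\right\}.
$$

The rows of $C$ are called *certain*. The instance is *pure* if it has no certain rows.

The pure instance with $F=I$ has the diagonal uncertainty set of [6, 9]. For every diagonal-type instance, the static problem is the linear program $\max\{d^Ty\mid Fy\le e,\ Cy\le e,\ y\ge0\}$.

We call $(Fy)_i$ the *load* of $y$ in row $i$. We say that $\xi$ *blocks* $y$ if $\xi_i(Fy)_i>1$ for some $i$.

**Lemma 1** *In a diagonal-type instance, $z_p$ is the supremum of $\min_kd^Ty_k$ over plans $y_1,\dots,y_p\ge0$ such that $Cy_k\le e$ for all $k$ and no $\xi\in\Delta$ blocks all of them.*

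*Proof* Plans are non-negative, so it suffices to check the matrices $B$ that equal the upper bound in Definition 1. A plan that violates a certain row is infeasible for all of these, and can be replaced by a copy of a plan that does not. Any other plan is feasible exactly when it is not blocked. □

**Definition 2 (Covering value).** For a non-negative matrix $f$ with row set $\Omega$, $p$ columns and no zero column, let

$$
\mathsf{cov}(f)=\min\Big\{e^T\xi\ \Big|\ \xi\ge0,\ \ \max_{\omega\in\Omega}\xi_\omega f(\omega,k)\ge1\ \ \forall k\in[p]\Big\}.
$$

We call $f$ *balanced* if it is rational and each column has mean one. Let $\Gamma(p)$ be the supremum of $\mathsf{cov}(f)$ over balanced matrices with $p$ columns.

Repeating rows does not change $\mathsf{cov}(f)$. Deleting rows or decreasing entries cannot decrease it. Moreover, $\mathsf{cov}(tf)=\mathsf{cov}(f)/t$, and the all-ones matrix shows that $\Gamma(p)\ge1$. Rescaling $\xi$ gives

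$$
\mathsf{cov}(f)<1\iff\exists\,\xi\in\Delta:\ \max_\omega\xi_\omega f(\omega,k)>1\ \ \forall k\in[p]. \tag{2.1}
$$

**Definition 3 (Clause system).** A clause system has a set $W$ of *sites*, an alphabet $\Sigma$ and a list $\mathcal Q$ of *clauses*. Each clause $u$ has $D$ sites $w(u,1),\dots,w(u,D)$ and an explicit list $\mathcal A_u\subseteq\Sigma^D$. An assignment $\sigma:W\to\Sigma$ *satisfies* $u$ if the string $\sigma_u=(\sigma(w(u,i)))_{i\in[D]}$ belongs to $\mathcal A_u$. The system is *satisfiable* if some assignment satisfies every clause.

A pair $(u,i)$ is an *occurrence* of the site $w(u,i)$, and we assume that every site occurs. In expectations, $u$ is a uniform clause and $w$ is the site of a uniform occurrence. Let $\mathsf{agr}(a,a')$ be the fraction of positions in which the strings $a$ and $a'$ agree.

We use two known results. The first is the hardness of regular Label Cover, with each left label identified with the string of its projections.

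**Lemma 2 (Arora et al. [1], Raz [18]; see Feige [10])** *For every $\delta>0$ there are constants $D$ and $|\Sigma|$ for which it is NP-hard to distinguish, among systems with non-empty lists, the satisfiable ones from those with*

$$
\mathbb E_u\max_{a\in\mathcal A_u}\mathsf{agr}(a,\sigma_u)\le\delta\quad\text{for every assignment }\sigma. \tag{2.2}
$$

**Lemma 3 (Dinur et al. [8, Theorem 5.1])** *There are a constant $c_0\ge1$ and a polynomial time map from Boolean formulas of sufficiently large size $\nu$ to clause systems with $D\le(\log\log\nu)^{c_0}$ and $|\Sigma|\le\nu^{O(1)}$, with the following properties. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment satisfies at most a fraction $2^{-\log\nu/(\log\log\nu)^{c_0}}$ of the clauses.*

In Lemma 3 there is one clause for each random string of the verifier, so $|\mathcal Q|$ is a power of two. In an accepting view, one answer of $O(\log\nu)$ bits determines the others, so the lists can be written down in polynomial time. By repeating clauses we may assume $|\mathcal Q|\ge\nu$. We may also assume that the sites of each clause are distinct and that $D$ is a power of two. For this, delete strings that are inconsistent on a repeated site, and use new sites with a forced value for repetitions and padding.

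Both of our reductions use the same decision variables. Given a clause system and a finite set $K$ of *types*, there is a variable $y(u,a,k)\ge0$ for each $u\in\mathcal Q$, $a\in\mathcal A_u$ and $k\in K$. Every variable has objective coefficient $1/|\mathcal Q|$. Put $y(u)=\sum_{a,k}y(u,a,k)$, and define the linear forms

$$
Y(w,b,k)=\underset{(u,i):\,w(u,i)=w}{\text{average}}\ \sum_{a\in\mathcal A_u:\,a_i=b}y(u,a,k).
$$

Let $Y(w,b)=\sum_kY(w,b,k)$ and $Y(w)=\sum_bY(w,b)$. Then $Y(w)$ is the average of $y(u)$ over the occurrences of $w$, so

$$
d^Ty=\mathbb E_u\,y(u)=\mathbb E_w\,Y(w). \tag{2.3}
$$

We call $y$ *$M$-bounded* if $y(u)\le M$ for all $u$. This implies $Y(w)\le M$ for all $w$.

For a satisfying assignment $\sigma$, let $y^{\sigma,k}$ equal one at the coordinates $(u,\sigma_u,k)$, $u\in\mathcal Q$, and zero elsewhere. This plan has value one. It has $Y(w,\sigma(w),k)=1$ for every $w$, and all its other forms $Y(w,b,k')$ vanish.

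## 3 Structural results on the gain of $p$ pieces

### 3.1 Performance relative to the static solution

We show that $G(p)$ equals the combinatorial quantity $\Gamma(p)$. We need two facts about $\Gamma$.

**Lemma 4** $\ \Gamma(p)\le\sum_{j=1}^pH_j/j\le\frac12H_p^2+1$.

*Proof* Let $f$ be balanced. We build $\xi$ greedily. Suppose that $j$ columns are still uncovered. Some row has sum at least $j$ on these columns. Let $v_1\ge\dots\ge v_j$ be its entries there.

There is a $t$ with $v_t\ge j/(tH_j)$, since otherwise the sum would be less than $j$. Adding $tH_j/j$ to the weight of this row covers at least $t$ more columns. Since $H_i/i$ is non-increasing, this step costs at most $\sum_{i=j-t+1}^jH_i/i$. Summing over the steps proves the first inequality. The second follows from $\sum_{j\le p}H_j/j=\frac12\big(H_p^2+\sum_{j\le p}j^{-2}\big)$. □

**Lemma 5** *Let $f\ge0$ have $p$ columns. If a probability distribution $\mu$ on its rows satisfies $\mu^Tf\ge\alpha e^T$ with $\alpha>0$, then $\mathsf{cov}(f)\le\Gamma(p)/\alpha$.*

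*Proof* By scaling and deleting rows, we may assume $\alpha=1$ and $\mu>0$. Fix $\eta\in(0,1)$. Choose a rational matrix $f'$ with $(1-\eta)f\le f'\le f$ and a rational distribution $\mu'\ge(1-\eta)\mu$. Repeat the rows of $f'$ in proportion to $\mu'$. Each column now has mean at least $(1-\eta)^2$. Dividing each column by its mean gives a balanced matrix with covering value at least $(1-\eta)^2\mathsf{cov}(f)$. Let $\eta\to0$. □

**Theorem 1** *Let $(x,y_1,\dots,y_p)$ be feasible for (1.3). Then some convex combination $\bar y$ of the plans makes $(x,\bar y/\Gamma(p))$ feasible for (1.2). Furthermore, $G(p)=\Gamma(p)$, and this supremum is approached on diagonal uncertainty sets.*

*Proof* Feasibility implies $h-Ax\ge0$. Fix $\eta>0$ and put $h'=h-Ax+\eta e$. Consider the compact set

$$
\Phi=\big\{\big((By_k)_i/h'_i\big)_{k\in[p]}\ \big|\ B\in\mathcal U,\ i\in[m]\big\}\subseteq\mathbb R^p_+ .
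$$

Let $\alpha=\min_\lambda\max_{\phi\in\Phi}\lambda^T\phi$, where $\lambda$ ranges over probability vectors. By the minimax theorem, a convex combination of finitely many points $\phi^1,\dots,\phi^t\in\Phi$ is at least $\alpha e$. Let $\phi^l$ arise from the matrix $B^l$ and the row $i_l$.

Suppose that $\alpha>\Gamma(p)$. By Lemma 5, the matrix with rows $\phi^l$ has covering value less than one. By (2.1), there is $\xi\in\Delta$ such that every $k$ has an index $l$ with $\xi_l\phi^l_k>1$. The matrix $B=\sum_l\xi_lB^l$ belongs to $\mathcal U$, and by non-negativity

$$
(By_k)_{i_l}\ge\xi_l(B^ly_k)_{i_l}>h'_{i_l}.
$$

So no plan is feasible for $B$, a contradiction.

Hence some $\lambda$ satisfies $B\sum_k\lambda_ky_k\le\Gamma(p)h'$ for all $B\in\mathcal U$. Letting $\eta\to0$ along a sequence on which $\lambda$ converges proves the first claim. Since $c^Tx\ge0$ and $\Gamma(p)\ge1$, it follows that $z_p\le\Gamma(p)z_1$.

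Conversely, let $f$ be balanced with $m$ rows. The pure instance with $F=I$ and $d=e$ has $z_1=m$. Take as plans the columns of $\mathsf{cov}(f)\cdot f$. This matrix has covering value one, so by (2.1) no $\xi\in\Delta$ blocks all the plans. Each plan has value $m\cdot\mathsf{cov}(f)$. Therefore $G(p)\ge\Gamma(p)$. □

### 3.2 Extremal examples

**Example 1.** The balanced matrix with rows $(\frac43,\frac23)$ and $(\frac23,\frac43)$ has covering value $\frac32$.

**Proposition 1** $\ G(2)=3/2$.

*Proof* Example 1 gives the lower bound. Let $f$ be balanced with two columns and $\gamma=\mathsf{cov}(f)>1$. The matrix $\gamma f$ has column means $\gamma$ and covering value one. Therefore each of its rows has an entry at most one. Also, its column maxima $a,b>1$ satisfy $1/a+1/b\ge1$, that is, $(a-1)(b-1)\le1$.

Let $t$ be the fraction of rows of $\gamma f$ whose first entry exceeds one. Then $\gamma-1\le t(a-1)$ and $\gamma-1\le(1-t)(b-1)$. Multiplying gives $(\gamma-1)^2\le1/4$. □

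**Example 2.** For each $t$ in a fine geometric sequence between roughly $1$ and $p$, take many random columns whose entries equal $t$ with probability $1/t$ and zero otherwise. Covering them requires about $t\ln(p/t)$ rows of weight at least $1/t$. These costs add up over the scales and match Lemma 4.

**Proposition 2** $\ G(p)=(\frac12+o(1))\ln^2p$ *as* $p\to\infty$.

The proof is in Appendix A. The instance $F=I$, $d=e$ has $z_{\mathsf{AR}}=m^2$ and $z_1=m$. So Proposition 2 gives $z_{\mathsf{AR}}/z_p=\Omega(m/\ln^2m)$ for polynomial $p$, which recovers the lower bound of [9].

## 4 Lower bound for a constant number of pieces

We now show that no efficient algorithm has a better guarantee than the static solution, unless P = NP. The idea is to look at the loads of the plans in a random row. If the clause system is satisfiable, there are $p$ plans whose loads are distributed like a row of an extremal balanced matrix. Otherwise, every bounded plan is spread over many symbols and its load is almost constant. A single row then blocks many plans at once.

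The following lemma gives the spreading property.

**Lemma 6** *For every $\delta>0$ there are constants $D$ and $|\Sigma|$ for which it is NP-hard to distinguish, among systems with non-empty lists, the satisfiable ones from those with the following property. For all $K$ and $M$, every $M$-bounded $y$ satisfies*

$$
\mathrm{Var}_w\,Y(w)\le\delta M^2\qquad\text{and}\qquad\mathbb E_w\sum_bY(w,b)^2\le\delta M^2. \tag{4.1}
$$

*Proof* Take a system from Lemma 2 and let $t=\lceil1/\delta\rceil$. The new clauses are all $t$-tuples $u=(u_1,\dots,u_t)$ of old clauses. The sites of $u$ are obtained by concatenation, and $\mathcal A_u=\mathcal A_{u_1}\times\dots\times\mathcal A_{u_t}$. This preserves satisfiability. It also preserves (2.2), because the agreement of a concatenation is the average of the agreements of its parts.

Assume (2.2) and let $y$ be $M$-bounded. Let $\sigma(w)$ be a symbol that maximizes $Y(w,\cdot)$. Then

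$$
\mathbb E_w\sum_bY(w,b)^2\le M\,\mathbb E_wY(w,\sigma(w))=M\,\mathbb E_u\sum_{a,k}y(u,a,k)\,\mathsf{agr}(a,\sigma_u)\le\delta M^2 .
$$

A uniform occurrence consists of a tuple $u$, an index $l\in[t]$ and a position $i$ in $u_l$, all independent and uniform. Its site $w$ is a function of $(l,u_l,i)$, and $Y(w)=\mathbb E[y(u)\mid w]$. By Jensen's inequality,

$$
\mathrm{Var}_w\,Y(w)\le\frac1t\sum_{l=1}^t\mathrm{Var}\,\mathbb E[y(u)\mid u_l]\le\frac{\mathrm{Var}\,y(u)}{t}\le\delta M^2 .
$$

The second inequality holds because the $u_l$ are independent, so the functions $\mathbb E[y(u)\mid u_l]-\mathbb E\,y(u)$ are projections of $y(u)-\mathbb E\,y(u)$ onto mutually orthogonal subspaces. □

**Theorem 2 (Main result)** *Fix integers $q\ge p\ge2$ and $0<\epsilon<1/4$. For pure diagonal-type instances, it is NP-hard to distinguish between*

*(a) $z_p\ge(G(p)-\epsilon)\,z_1$, and*

*(b) $z_q\le(1+\epsilon)\,z_1$.*

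*Proof* Choose $\eta\in(0,1/3)$ such that

$$
\eta\,G(p)\le\epsilon\qquad\text{and}\qquad\eta+\frac1{1-\eta}\le(1+\epsilon)(1-\eta).
$$

By Theorem 1, there is a balanced matrix $f$ on $\Omega\times[p]$ with $\gamma=\mathsf{cov}(f)\ge(1-\eta)G(p)$. The number $\gamma$ is a sum of reciprocals of entries of $f$, so it is rational. Since $G(p)\ge3/2$, we have $\gamma\ge1$. Let $\Lambda$ be the largest entry of $f$, let $M=q\gamma/\eta$, and fix

$$
0<\delta<\frac{\eta^2}{q(1+\Lambda)M^2}.
$$

All of these are constants.

*The instance.* Take a system from Lemma 6, and use the variables of Section 2 with $K=[p]$. The matrix $F$ has two kinds of rows. For each clause $u$, there is a *cap row* with load $y(u)/\gamma$. For each occurrence, with site $w$, and each map $g:\Sigma\to\Omega$, there is a *test row* with load

$$
L(y)=\sum_{b\in\Sigma}Z_b,\qquad Z_b=\sum_{k\in[p]}f(g(b),k)\,Y(w,b,k).
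$$

Since $\Sigma$ and $\Omega$ have constant size, the construction takes polynomial time.

Choose a test row uniformly. Given $w$, the terms $Z_b$ are independent. Each lies in $[0,\Lambda Y(w,b)]$ and has mean $Y(w,b)$, because $f$ is balanced. Its variance is therefore at most $\Lambda Y(w,b)^2$. By (2.3) and the law of total variance,

$$
\mathbb E\,L(y)=d^Ty,\qquad\mathrm{Var}\,L(y)\le\mathrm{Var}_w\,Y(w)+\Lambda\,\mathbb E_w\sum_bY(w,b)^2. \tag{4.2}
$$

*The static value.* We claim that $1-\eta\le z_1\le1$. A static solution has load at most one in every row, so the upper bound follows from (4.2).

For the lower bound, consider the small pure instance with matrix $f$ and objective $e$. By (2.1), the $p$ unit vectors multiplied by $\gamma$ form a feasible policy for it. Theorem 1 then gives $\lambda\in\mathbb R^p_+$ with $f\lambda\le e$ and $e^T\lambda=\gamma/G(p)\in[1-\eta,1]$.

Pick any $a_u\in\mathcal A_u$ for each clause. Set $y(u,a_u,k)=\lambda_k$ and all other variables to zero. Every test load is a convex combination of entries of $f\lambda$, and every cap load is $e^T\lambda/\gamma\le1$. So $y$ is a static solution of value at least $1-\eta$.

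*Completeness.* Let $\sigma$ satisfy the system, and take the plans $\gamma y^{\sigma,k}$ for $k\in[p]$. Their cap loads equal one, so a cap row never blocks them. Their loads in the test row $(w,g)$ form the row $g(\sigma(w))$ of $\gamma f$. Since $\mathsf{cov}(\gamma f)=1$, (2.1) shows that no $\xi\in\Delta$ blocks all of them. Hence $z_p\ge\gamma\ge(G(p)-\epsilon)z_1$.

*Soundness.* Assume (4.1). Let $y_1,\dots,y_q$ be plans, each of value at least $\eta+1/(1-\eta)$. We construct $\xi\in\Delta$ that blocks all of them.

If $y_j$ is not $M$-bounded, then it has load greater than $M/\gamma=q/\eta$ in some cap row. Adding weight $\eta/q$ to that row blocks it. This uses total weight at most $\eta$.

If $y_j$ is $M$-bounded, then (4.1), (4.2) and Chebyshev's inequality give

$$
\Pr\big[L(y_j)\le d^Ty_j-\eta\big]\le\frac{(1+\Lambda)\delta M^2}{\eta^2}<\frac1q .
$$

So there is one test row in which all the $M$-bounded plans have load greater than $1/(1-\eta)$. Weight $1-\eta$ on this row blocks them.

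By Lemma 1, $z_q\le\eta+1/(1-\eta)\le(1+\epsilon)z_1$. □

**Corollary 1** *Fix $q\ge p\ge2$ and $1\le\rho<G(p)$. The static solution always has value at least $z_p/G(p)$. Unless P = NP, no polynomial time algorithm returns, on every pure diagonal-type instance, a feasible policy with at most $q$ pieces and value at least $z_p/\rho$.*

*Proof* The first claim follows from Theorem 1. For the second, choose a rational $\epsilon\in(0,1/4)$ with $(G(p)-\epsilon)/\rho>1+\epsilon$. We can compute $z_1$ by linear programming. Comparing the value of the returned policy with $(1+\epsilon)z_1$ separates the two cases of Theorem 2. □

## 5 Lower bound for polynomially many pieces

The reduction of Section 4 does not have polynomial size when $p$ and $q$ grow. We therefore replace Lemma 2 by Lemma 3, and the extremal matrix by an explicit version of Example 2. Each row now averages over many sites, which concentrates the loads in the unsatisfiable case.

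Averaging could also destroy the gain in the satisfiable case, since one row could then load the same plan many times. We prevent this by including a polynomial shift in the type of each variable. The policy can choose a shift that suits the satisfying assignment.

**Theorem 3** *There is an absolute constant $c_1$ such that the following holds for all fixed $\kappa\in\mathbb N$ and $0<\epsilon<1$. For diagonal-type instances with $N=\max(m,n)$ sufficiently large, it is NP-hard to distinguish between*

*(a) $z_p\ge\dfrac{\ln^2N}{(\ln\ln N)^{c_1}}\,z_1$ for $p=\lfloor N^\epsilon\rfloor$, and*

*(b) $z_q\le(1+\epsilon)\,z_1$ for $q=N^\kappa$.*

### 5.1 Construction

Take a system from Lemma 3, padding the formula so that $\nu$ is large. Let $r$ be the largest power of two with

$$
r\le\frac{\log\nu}{5(\log\log\nu)^{2c_0}} .
$$

If the formula is unsatisfiable, every assignment satisfies at most a fraction $2^{-5rD}$ of the clauses.

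Let $s=2^r$. Let $\mathbb F$ be the field with $2^{3r}$ elements, written as strings of $3r$ bits, and identify $[s]$ with a subset of $\mathbb F$. Put $\Omega=\mathbb F\times[2r]$.

*Row indices.* A *sample* consists of two independent parts:

- $s$ pairwise independent uniform occurrences, with sites $w_1,\dots,w_s$;
- a map $g:[s]\times\Sigma\to\Omega$ whose values are pairwise independent and uniform.

The number of occurrences and $|\Omega|$ are powers of two. So each part can be generated by a random affine map over a binary field of size $\nu^{O(1)}$, with its values truncated. This gives a uniform sample space of size $m_0=\nu^{O(1)}$. Define

$$
J=3+\Big\lceil\frac{\log m_0}{r}\Big\rceil,\qquad\gamma=\frac{r^2}{8J}.
$$

Then $J=O((\log\log\nu)^{2c_0})$. For large $\nu$ we have $1\le\gamma\le r^2\le2^r$ and $D\le r$.

*Types.* A type is a tuple $k=(\pi,\ell,\beta,T)$, where

- $\pi$ is a polynomial over $\mathbb F$ of degree less than $J$;
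- $\ell\in\{2r+1,\dots,3r\}$ is the *scale*, and $\beta\in\{0,1\}^\ell$;
- $T\subseteq[2r]$ has exactly $r$ elements.

There are $2^{3rJ}\le2^{12r}m_0^3$ polynomials, and at most $2^{6r}$ types for each of them. So $|K|=\nu^{O(1)}$. For $i\in[s]$ and $(\zeta,j)\in\Omega$, let

$$
f_i\big((\zeta,j),k\big)=\begin{cases}2^{\ell+1}&\text{if }\zeta+\pi(i)\text{ starts with }\beta\text{ and }j\in T,\\0&\text{otherwise.}\end{cases}
$$

Each matrix $f_i$ is balanced, with entries at most $2^{3r+1}$.

*The instance.* We use the variables of Section 2. For each clause there is a certain row $y(u)/\gamma\le1$, so the plans in Lemma 1 are $\gamma$-bounded. The matrix $F$ has one row for each sample, with load

$$
L(y)=\frac1s\sum_{i=1}^s\sum_{b\in\Sigma}Z_{i,b},\qquad Z_{i,b}=\sum_{k\in K}f_i(g(i,b),k)\,Y(w_i,b,k). \tag{5.1}
$$

The construction takes polynomial time. As in (4.2), a uniform row has $\mathbb E\,L(y)=d^Ty$, so $z_1\le1$.

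### 5.2 Analysis

**Lemma 7 (Completeness)** *If the formula is satisfiable, then $z_p\ge\gamma$ for all $p\ge2^{6r}$.*

*Proof* Let $\sigma$ be a satisfying assignment. For a given row, write $g(i,\sigma(w_i))=(\zeta_i,j_i)$.

If $\pi$ is uniform, any $J$ of the values $\zeta_i+\pi(i)$ are independent and uniform. The probability that some $J$ of them share their first $2r$ bits is at most

$$
s^J\,2^{-2r(J-1)}=2^{-r(J-2)}<\frac1{m_0}.
$$

So we can fix a polynomial $\pi$ for which this happens in no row.

Take the plans $\gamma y^{\sigma,k}$ for all types $k$ with this polynomial. There are at most $2^{6r}$ of them. Each has value $\gamma$ and satisfies the certain rows.

Say that a row *touches* $(\beta,j)\in\{0,1\}^\ell\times[2r]$ if, for some $i$, the element $\zeta_i+\pi(i)$ starts with $\beta$ and $j_i=j$. A row touches at most $s$ pairs at each scale. The plan of type $(\pi,\ell,\beta,T)$ has load zero unless the row touches $(\beta,j)$ for some $j\in T$. By the choice of $\pi$, its load is always at most $1/\theta_\ell$, where

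$$
\theta_\ell=\frac{s}{\gamma J\,2^{\ell+1}}.
$$

Suppose that $\xi\in\Delta$ blocks all the plans. Let $n_\ell$ be the number of rows of weight greater than $\theta_\ell$. Only these rows can block plans of scale $\ell$. For every $\beta$, they must touch $(\beta,j)$ for more than $r$ values of $j$. Otherwise $r$ untouched values would form a set $T$ whose plan is not blocked. Hence $sn_\ell\ge r2^\ell$.

The intervals $(\theta_\ell/2,\theta_\ell]$ are disjoint. Therefore

$$
e^T\xi=\int_0^\infty\big|\{\text{rows of weight}>t\}\big|\,dt\ \ge\sum_{\ell=2r+1}^{3r}\frac{n_\ell\,\theta_\ell}2\ \ge\ \frac{r^2}{4\gamma J}=2,
$$

which contradicts $\xi\in\Delta$. □

**Lemma 8 (Soundness)** *If the formula is unsatisfiable, then for every $q\ge1$,*

$$
z_q\le4DR,\qquad\text{where }R=\lfloor2\log q/r\rfloor+1 .
$$

*Proof* We first show that every $\gamma$-bounded plan $y$ of value $v=d^Ty\ge2$ satisfies, in a uniform row,

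$$
\Pr\Big[L(y)<\frac v{4D}\Big]\le2^{-r/2}. \tag{5.2}
$$

Call a pair $(w,b)$ *heavy* if $Y(w,b)>2^{-3r}$, and *light* otherwise. Each site has at most $\gamma2^{3r}\le2^{4r}$ heavy symbols. Call a clause $u$ heavy if, for some $a\in\mathcal A_u$, all the pairs $(w(u,i),a_i)$ are heavy.

Assign to each site, independently, a uniformly chosen heavy symbol (any symbol if there is none). This satisfies each heavy clause with probability at least $2^{-4rD}$. So the fraction of heavy clauses is at most $2^{4rD}2^{-5rD}\le2^{-r}$. These clauses contribute at most $\gamma2^{-r}\le1$ to $v=\mathbb E_u\,y(u)$.

In every other clause, each string of $\mathcal A_u$ has a light position. With $Y^-(w)=\sum_{b:\,(w,b)\text{ light}}Y(w,b)$, we obtain

$$
\mathbb E_wY^-(w)=\mathbb E_u\sum_{a,k}y(u,a,k)\,\frac{|\{i\mid(w(u,i),a_i)\text{ is light}\}|}{D}\ge\frac{v-1}D\ge\frac v{2D}.
$$

Let $L^-\le L(y)$ be the part of (5.1) that comes from light pairs $(w_i,b)$. Condition on $w_1,\dots,w_s$. The terms $Z_{i,b}$ are pairwise independent and have means $Y(w_i,b)$. For a light pair,

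$$
\mathbb E\,Z_{i,b}^2\le2^{3r+1}Y(w_i,b)^2\le2Y(w_i,b).
$$

So the conditional variance of $L^-$ is at most $2\gamma/s$.

The conditional mean of $L^-$ is $\frac1s\sum_iY^-(w_i)$. This is an average of pairwise independent variables in $[0,\gamma]$, so its variance is at most $\gamma^2/s$. Thus $\mathbb E\,L^-\ge v/(2D)$ and $\mathrm{Var}\,L^-\le3\gamma^2/s$. Since $v/(4D)\ge1/(2D)$, Chebyshev's inequality bounds the probability in (5.2) by

$$
\frac{12\gamma^2D^2}{s}\le\frac{12r^6}{2^r}\le2^{-r/2}
$$

for large $\nu$. This proves (5.2).

Now let $y_1,\dots,y_q$ be $\gamma$-bounded plans, each of value greater than $4DR$. Draw $R$ rows independently. By (5.2), a given plan has load at most $R$ in all of them with probability at most $2^{-rR/2}<1/q$. So for some outcome, every plan has load greater than $R$ in one of the rows drawn. Giving weight $1/R$ to each draw blocks all the plans, and Lemma 1 completes the proof. □

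*Proof of Theorem 3* Add a variable $y_0$ with objective coefficient one that appears only in a new certain row $y_0/V\le1$. By Lemma 1, this adds $V$ to the optimal value for every number of pieces. The dimension $N$ of the new instance does not depend on $V$, and $\nu\le N\le\nu^{O(1)}$.

Let $q=N^\kappa$, take $R$ from Lemma 8, and set $V=\lceil4DR/\epsilon\rceil$. Note that $R=O((\log\log\nu)^{2c_0})$.

If the formula is unsatisfiable, then by Lemma 8

$$
z_q\le V+4DR\le(1+\epsilon)V\le(1+\epsilon)z_1 .
$$

Suppose that it is satisfiable. Since $2^{6r}=\nu^{o(1)}\le\lfloor N^\epsilon\rfloor$, Lemma 7 applies and gives

$$
\frac{z_p}{z_1}\ge\frac{\gamma}{V+1}=\Omega\Big(\frac{r^2}{JDR}\Big)=\Omega\Big(\frac{\log^2\nu}{(\log\log\nu)^{9c_0}}\Big).
$$

The implied constants depend only on $\kappa$ and $\epsilon$. So (a) holds with $c_1=10c_0$ for large $\nu$. □

**Corollary 2** *Fix $0<\epsilon<1$ and let $p=\lfloor N^\epsilon\rfloor$. The static solution approximates $z_p$ within $O(\ln^2N)$. Unless P = NP, no polynomial time algorithm lists, on every sufficiently large diagonal-type instance, a feasible policy that approximates $z_p$ within $\ln^2N/(2(\ln\ln N)^{c_1})$. This holds however many pieces the algorithm uses.*

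*Proof* The first claim follows from Theorem 1 and Lemma 4. For every fixed $\kappa$, the instances above have encoding length $O(N^3)$. A polynomial time algorithm therefore lists at most $N^\kappa$ plans, for some $\kappa$ that depends only on the algorithm. Apply Theorem 3 with this $\kappa$. The policy has value at least $2z_1$ in case (a) and less than $2z_1$ in case (b). □

The factor $(\ln\ln N)^{c_1}$ comes only from Lemma 3. The sliding scale conjecture (see [8, Conjecture 1.3]) would give constant $D$, a polynomial alphabet and soundness $1/\nu$. We could then take $r$ to be a small constant multiple of $\log\nu$. The numbers $J$ and $R$ would be constants, and the same proof would give the tight gap $\Omega(\ln^2N)$.

## 6 Conclusions

For two-stage robust packing problems, $p$ pieces improve on the static solution by a factor of at most $G(p)=(\frac12+o(1))\ln^2p$, and this bound is sharp. Unless P = NP, no efficient method for designing the pieces has a better worst-case guarantee than using a single piece. This is exact for every fixed $p$, against algorithms that use any constant number of pieces. For polynomial $p$ it holds up to a power of $\ln\ln N$, against all polynomial time algorithms that list their plans.

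Two questions remain open. One is to remove the $\ln\ln N$ factors without a further complexity assumption. The other is to find natural classes of uncertainty sets on which good pieces can be designed efficiently.

## A Proof of Proposition 2

The upper bound follows from Theorem 1 and Lemma 4. For the lower bound, let $p$ be large, and put $\lambda=\ln p$, $m=p^2$ and $t_\ell=\exp(\ell/\lambda)$. Let $\mathcal L$ be the set of integers $\ell$ with $\lambda\le t_\ell\le p/\lambda^6$. Then $|\mathcal L|\le\lambda^2$.

We build a random matrix $f$ with $m$ rows and independent entries. For each $\ell\in\mathcal L$, it has $\lfloor p/\lambda^2\rfloor$ columns of scale $\ell$. Their entries equal $t_\ell$ with probability $1/t_\ell$ and zero otherwise. There are at most $p$ columns, and we repeat some of them to obtain exactly $p$.

*Column means.* By the Chernoff bound, a column of scale $\ell$ has mean less than $1-1/\lambda$ with probability at most $\exp(-m/(2t_\ell\lambda^2))\le\exp(-p/2)$. So with probability $1-o(1)$, every column has mean at least $1-1/\lambda$.

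*Small sets of rows miss a column.* Let

$$
a_\ell=\Big\lfloor(t_\ell-1)\ln\frac p{\lambda^6t_\ell}\Big\rfloor\le\lambda t_\ell .
$$

Since $(1-1/t)^{t-1}\ge\exp(-1)$, a fixed set of $a_\ell$ rows has only zeros in a given column of scale $\ell$ with probability at least $\lambda^6t_\ell/p$. The probability that it has a non-zero entry in every column of that scale is therefore at most

$$
\exp\big(-\lfloor p/\lambda^2\rfloor\,\lambda^6t_\ell/p\big)\le\exp(-\lambda^4t_\ell/2).
$$

There are at most $m^{a_\ell}\le\exp(2\lambda^2t_\ell)$ such sets. By a union bound, with probability $1-o(1)$ the following holds for all $\ell\in\mathcal L$: every set of at most $a_\ell$ rows has only zeros in some column of scale $\ell$.

*The covering value.* Fix a matrix $f$ with both properties, and let $\xi$ be feasible in Definition 2. For each $\ell\in\mathcal L$, at least $a_\ell+1$ rows have weight at least $1/t_\ell$. Hence

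$$
e^T\xi\ge\sum_{\ell\in\mathcal L}(a_\ell+1)\Big(\frac1{t_\ell}-\frac1{t_{\ell+1}}\Big)\ge\big(1-\exp(-1/\lambda)\big)\Big(1-\frac1\lambda\Big)\sum_{\ell\in\mathcal L}\ln\frac p{\lambda^6t_\ell}.
$$

The terms of the last sum form an arithmetic progression with step $1/\lambda$, running from $O(1/\lambda)$ to $\lambda-O(\ln\lambda)$. Their sum is $(\frac12-o(1))\lambda^3$. Therefore $\mathsf{cov}(f)\ge(\frac12-o(1))\lambda^2$.

Finally, Lemma 5 with the uniform distribution and $\alpha=1-1/\lambda$ gives

$$
G(p)=\Gamma(p)\ge\Big(1-\frac1\lambda\Big)\mathsf{cov}(f)\ge\Big(\frac12-o(1)\Big)\ln^2p.\qquad\square
$$
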